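# Generic Asymptotic Normality and Distribution-Free Rates for Sample Average Approximation of Joint Chance Constrained Problems via CVaR and DC Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Karush–Kuhn–Tucker (KKT) points obtained when sample average approximation (SAA) is applied to the Conditional Value at Risk (CVaR) or difference of convex functions (DC) approximation of a joint chance constraint. The feasible decisions lie in a compact convex set, the objective has a Lipschitz gradient, and the constraint function is uniformly bounded, Lipschitz and weakly convex. The distribution is arbitrary in the CVaR case and satisfies a small-ball bound in the DC case. We prove the following for almost every linear cost term, risk level and, for CVaR, right-hand side. The true KKT points with bounded positive multipliers are finite in number. Their sample counterparts converge to them with Gaussian tails, and are asymptotically normal and efficient. No calmness, metric regularity, second order or definability condition is imposed. If the parameters are drawn from a bounded density of compact support, then $O(s^{-2})$ samples give accuracy $s$ at a fixed confidence level, for all sample KKT points with multipliers in a given compact subset of $(0,\infty)$. The constant does not depend on the distribution. These results follow from theorems on a general class of nonconvex nonsmooth stochastic programs.

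**Keywords** Joint chance constraints · CVaR · DC-approximation · Stationary point · Asymptotic normality · Sample size

## 1 Introduction

A joint chance constraint is commonly replaced by its CVaR approximation [2, 3] or its DC-approximation [4], and the resulting expectation by a sample average. A nonlinear programming solver then returns a KKT point. One would like to know how far this point is from a KKT point of the true problem.

Sun, Xu and Wang [1] proved that the distance exceeds $s$ with probability at most $C(s)e^{-N\beta(s)}$, where $N$ is the sample size. They assumed a continuous distribution and a transversality condition which yields almost H-calmness of the generalized derivatives. Their theorem does not say how $\beta(s)$ depends on $s$, so it gives neither a rate nor a sample size. They pointed out that this would require a metric regularity condition on the true problem, which is difficult to verify.

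The asymptotic theory of SAA has the same difficulty. Limit laws are known under second order conditions on the expected value functions [5–8], or in the presence of a smooth active manifold [9]. Such conditions hold for almost every linear perturbation of a smooth or semialgebraic problem [10, 11]. An expectation, however, need not be piecewise smooth even when the integrand is semialgebraic. The conditions can then fail for almost every perturbation in an open set (Example 6.1).

Another line of work estimates stationarity residuals. Davis and Drusvyatskiy [12] did so for Moreau envelopes of weakly convex functions. Uniform convergence of subdifferentials, the tool used in [1], holds under Vapnik–Chervonenkis, separability or definability assumptions [13, 15]. Tian and Royset [14] showed that it can fail for the positive part of a smooth function of two variables. Areces, Duchi and Sommers [16, 17] obtained small residuals in convex problems by randomization. A residual bound alone gives neither a rate for the distance to the stationary set nor a limit law.

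In this paper we show that, for almost every parameter, the regularity conditions can be dropped altogether. Under the boundedness, Lipschitz, weak convexity and small-ball assumptions of Sect. 2.2, we establish the following.

- For almost every linear perturbation, the stationary set is finite and a linear error bound holds. Its Hausdorff distance to the sample stationary set exceeds $s$ with probability at most $Ce^{-Ns^2/C}$ (Proposition 3.2 and Theorem 4.1).
- For the same perturbations, all sample stationary points, including saddle points, obey a joint central limit theorem with the optimal covariance (Theorems 4.2 and 4.3).
- For a random perturbation with a bounded density of compact support, the rate $N^{-1/2}$ holds for every $N$, with a constant independent of the distribution (Theorem 4.4).

Theorems 5.1 and 5.2 transfer these statements to the KKT points of the CVaR and DC problems.

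Three observations drive the proofs. First, after a change of variables, both KKT systems become stationarity conditions for one weakly convex function, and the risk level becomes a linear perturbation. Second, the sample DC function has concave kinks, but it is weakly convex up to an additive error $o_p(1/N)$. Third, at a generic stationary point, sampling moves the solution to first order only in directions along which almost every realization is differentiable. We can therefore work with function values and never need subdifferentials to converge uniformly.

Several tools are borrowed. Combining the proximal parametrization with Rademacher's theorem goes back to Mignot [18], and related genericity results appear in [19]. The peeling argument in Proposition 3.4 follows Kim and Pollard [20]. The Appendix uses quantitative differentiation, due to Dorronsoro [21] and Jones [22].

Section 2 states the problems, and Sect. 3 treats their optimality conditions. Section 4 contains the convergence analysis, which Sect. 5 applies to the CVaR and DC-approximations. Section 6 gives two examples, and Sect. 7 concludes.

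## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(z,s)$ for a closed ball, and $d(z,D)$ for the distance to a set. We put $\mathbb D(D_1,D_2):=\sup_{z\in D_1}d(z,D_2)$ and
$$\mathbb H(D_1,D_2):=\max\{\mathbb D(D_1,D_2),\mathbb D(D_2,D_1)\},$$
with $\mathbb H(\emptyset,\emptyset)=0$. For a closed convex set $Z$, $\Pi_Z$ is the projection and $\mathcal N_Z$ the normal cone. The symbol $\partial$ denotes the Clarke subdifferential in the decision variable, and we use its calculus from [23, Chap. 2]. Expectations of sets are Aumann integrals. Let $p(t):=\max(t,0)$.

The sample $\xi^1,\dots,\xi^N$ is i.i.d. with the law $\mathbb P$ of $\xi$. Probabilities and the symbols $O_p$, $o_p$ refer to outer probability where necessary. The constant $C$ may change from line to line.

We use the following consequence of Hoeffding's inequality and Dudley's chaining bound [24, Theorem 8.1.6]. Suppose that $u(\cdot,\xi)$ is $L$-Lipschitz on a set $D\subset\mathbb R^q$, that $a\in D$, and that $e:=N^{-1}\sum_j u(\cdot,\xi^j)-\mathbb E[u(\cdot,\xi)]$. Then
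$$\operatorname{Prob}\Big\{\sup_{z\in D\cap B(a,s)}|e(z)-e(a)|>st\Big\}\le Ce^{-Nt^2/C}\qquad(s,t>0),\tag{1}$$
where $C$ depends only on $q$ and $L$.

### 2.2 Problem Statement

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, and let $\alpha\in(0,1)$. Consider minimizing $f(x)-v^Tx$ over $\mathcal X$ subject to $\operatorname{Prob}\{c(x,\xi)\le0\}\ge1-\alpha$. For a joint constraint, $c=\max_i c_i$. The CVaR approximation, with right-hand side $w$, is
$$\min_{(x,\eta)\in\mathcal X\times\mathbb R} f(x)-v^Tx\quad\text{s.t.}\quad \eta+\tfrac1\alpha\mathbb E[p(c(x,\xi)-\eta)]\le w.\tag{2}$$
For a fixed $\varepsilon>0$ and $\psi(t):=p(t+\varepsilon)-p(t)$, the DC-approximation is
$$\min_{x\in\mathcal X} f(x)-v^Tx\quad\text{s.t.}\quad \mathbb E[\psi(c(x,\xi))]\le\varepsilon\alpha.\tag{3}$$
The *parameter* is $(v,\alpha,w)$ in (2) and $(v,\alpha)$ in (3). The SAA problems replace $\mathbb E$ by the sample mean.

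**Assumption 2.1** There are $L\ge1$ and an open convex set $\mathcal O\supset\mathcal X$ such that $f$ and $\nabla f$ are $L$-Lipschitz on $\mathcal O$. The function $c$ is measurable in $\xi$. For every $\xi$, on $\mathcal O$, we have $|c(\cdot,\xi)|\le L$, $c(\cdot,\xi)$ is $L$-Lipschitz, and $c(\cdot,\xi)+L\|\cdot\|^2$ is convex.

This covers maxima of smooth functions $c_i$ whose values, gradients and Hessians are uniformly bounded. The next assumption is used only for (3). With a suitable $L$, it follows from [1, Assumption 5.3].

**Assumption 2.2** $\operatorname{Prob}\{|c(x,\xi)|\le t\}\le Lt$ for all $x\in\mathcal X$ and $t>0$.

Section 5 reduces both problems to the stationary points of
$$\min_{z\in Z}\ F(z)-\theta^Tz,\qquad F(z):=\mathbb E[\varphi(z,\xi)],\tag{4}$$
where $Z\subset\mathbb R^q$ is nonempty, compact and convex. Sections 3 and 4 concern (4) under the following standing assumption.

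**Assumption 2.3** There is $L\ge1$ such that $\varphi$ is integrable in $\xi$ and $L$-Lipschitz in $z$ on an open set $\mathcal U\supset Z$. There is a function $b:Z\times\Xi\to[0,\infty)$, measurable in $\xi$ and $1$-Lipschitz in $z$, with $\operatorname{Prob}\{b(z,\xi)\le t\}\le Lt$ for all $z\in Z$ and $t>0$, such that
$$\varphi(z',\xi)\ge\varphi(z,\xi)+g^T(z'-z)-L\|z'-z\|^2\tag{5}$$
whenever $z\in Z$, $z'\in\mathcal U$, $g\in\partial\varphi(z,\xi)$ and $\|z'-z\|<b(z,\xi)$.

Uniformly Lipschitz and weakly convex integrands satisfy this with $b\equiv1$, for any distribution. In general, $b$ is a lower bound on the distance to a concave kink.

Let $F_N:=N^{-1}\sum_j\varphi(\cdot,\xi^j)$ and $e_N:=F_N-F$. Put $A(z,\xi):=\partial\varphi(z,\xi)$ if $b(z,\xi)>0$, and $A(z,\xi):=B(0,L)$ otherwise. With $A_N:=N^{-1}\sum_jA(\cdot,\xi^j)$, define
$$\begin{aligned}S(\theta)&:=\{z\in Z:\theta\in\partial F(z)+\mathcal N_Z(z)\},\\ S_N^c(\theta)&:=\{z\in Z:\theta\in\partial F_N(z)+\mathcal N_Z(z)\},\\ S_N^w(\theta)&:=\{z\in Z:\theta\in A_N(z)+\mathcal N_Z(z)\}.\end{aligned}$$
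Then $\emptyset\ne S_N^c\subset S_N^w$. Throughout, $S_N(\theta)$ is *any* set between these two. The results thus cover Clarke and weak stationary points, whatever subgradients are chosen at concave kinks.

## 3 Optimality Conditions

Put $\rho:=L+24L^2$ and $\gamma:=2\rho+2$. By Assumption 2.3, for $z\in Z$, $z+h\in Z$ and $g\in A(z,\xi)$,
$$\varphi(z+h,\xi)\ge\varphi(z,\xi)+g^Th-L\|h\|^2-2L\|h\|\,\mathbb 1\{b(z,\xi)\le\|h\|\}.\tag{6}$$

### 3.1 Optimality Conditions of the True Problem

Fix $z\in Z$. With probability one $b(z,\xi)>0$, and then (5) shows that $\varphi(\cdot,\xi)$ is Clarke regular at $z$. Hence $\partial F(z)=\mathbb E[\partial\varphi(z,\xi)]$ by [23, Theorem 2.7.2]. Taking expectations in (6) gives
$$F(z')\ge F(z)+g^T(z'-z)-\rho\|z'-z\|^2\qquad(z'\in Z,\ g\in\partial F(z)).\tag{7}$$
Let $\Psi_y(z):=F(z)+\frac\gamma2\|z-y\|^2$.

**Proposition 3.1** *For every $y\in\mathbb R^q$, the function $\Psi_y$ has a unique minimizer $\pi(y)$ on $Z$. It is the only $z\in Z$ with $\gamma(y-z)\in\partial F(z)+\mathcal N_Z(z)$, and*
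$$\Psi_y(z')\ge\Psi_y(\pi(y))+\|z'-\pi(y)\|^2\qquad(z'\in Z).\tag{8}$$
*The map $\pi$ is $\gamma/2$-Lipschitz. The map $Q(y):=\gamma(y-\pi(y))$ satisfies $Q^{-1}(\theta)=S(\theta)+\theta/\gamma$.*

*Proof* A minimizer exists and satisfies the inclusion. If $z$ satisfies the inclusion, then (7) gives
$$\Psi_y(z')-\Psi_y(z)\ge(\gamma/2-\rho)\|z'-z\|^2.$$
This proves uniqueness and (8). Adding (8) for $y$ and for $y'$ yields
$$2\|\pi(y)-\pi(y')\|^2\le\gamma(y-y')^T(\pi(y)-\pi(y')).$$
The last assertion restates the inclusion. □

**Definition 3.1** A parameter $\theta$ is *regular* iff, at every $y\in Q^{-1}(\theta)$, the maps $\pi$ and $F\circ\pi$ are differentiable and $\nabla Q(y)$ is nonsingular.

**Proposition 3.2** *Almost every $\theta\in\mathbb R^q$ is regular. If $\theta$ is regular, then $S(\theta)$ is finite and there is $K\ge1$ such that*
$$d(y,Q^{-1}(\theta))\le K\|Q(y)-\theta\|\qquad(y\in\mathbb R^q).\tag{9}$$
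*In particular, $d(z,S(\theta))\le(K+1)\,d(\theta,\partial F(z)+\mathcal N_Z(z))$ for all $z\in Z$.*

*Proof* By Rademacher's theorem, $\pi$ and $F\circ\pi$ are differentiable outside a null set. The Lipschitz map $Q$ sends this set to a null set. By the area formula, it also sends $\{\det\nabla Q=0\}$ to a null set [25, Chap. 3]. So almost every $\theta$ is regular.

For regular $\theta$, inequality (9) holds near each point of $Q^{-1}(\theta)$, and each such point is isolated. Since $\pi$ is bounded, $Q^{-1}(\theta)$ is compact, hence finite. Continuity of $Q$ and its linear growth extend (9) to all $y$. For the last claim, apply (9) to $y=z+\theta'/\gamma$ with $\theta'\in\partial F(z)+\mathcal N_Z(z)$. □

The error bound contemplated in [1, Sect. 4.2] therefore holds generically, with exponent one. For regular $\theta$, write $S(\theta)=\{z_1,\dots,z_k\}$ and put
$$y_l:=z_l+\theta/\gamma,\qquad G_l:=\nabla\pi(y_l),\qquad J_l:=\gamma(I-G_l),\qquad V_l:=J_l^{-1}G_l.$$
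Since $V_l=J_l^{-1}-I/\gamma$, it is the derivative at $\theta$ of the branch of $S$ through $z_l$. In the smooth unconstrained case it is the inverse Hessian.

### 3.2 Optimality Conditions of the SAA Problem

The function $F_N$ need not be weakly convex. We measure its defect by
$$D_N:=\sup\{F_N(z)+g^T(z'-z)-\rho\|z'-z\|^2-F_N(z'):\ z,z'\in Z,\ g\in A_N(z)\}\ge0.$$

**Proposition 3.3** *We have $D_N=o_p(1/N)$. Moreover, $\operatorname{Prob}\{D_N>s^2\}\le Ce^{-Ns^2/C}$ for all $s>0$, where $C$ depends only on $q$, $L$ and $\operatorname{diam}Z$.*

*Proof* Let $1/N\le s\le1$ and $t_i:=2^is$ for $i\ge0$. Take a $t_i$-net of $Z$ with at most $Cs^{-q}$ points. At each net point $a$, the event $b(a,\xi)\le2t_i$ has probability at most $2Lt_i$. By Chernoff's bound, its empirical frequency exceeds $6Lt_i$ with probability at most $e^{-2LNt_i}$.

Sum over the nets and use that $b$ is $1$-Lipschitz. Outside an event of probability at most $Cs^{-q}e^{-2Ns}$, we get
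$$N^{-1}\#\{j:b(z,\xi^j)\le t\}\le12Lt\qquad(z\in Z,\ t\ge s).$$
Now average (6) over the sample. The expression defining $D_N$ is nonpositive when $\|z'-z\|\ge s$, and it is at most $24L^2s^2$ otherwise. Thus
$$\operatorname{Prob}\{D_N>24L^2s^2\}\le Cs^{-q}e^{-2Ns}.$$
The choice $s=N^{-2/3}$ proves the first claim. For $N^{-1/2}\le s\le1$, the right-hand side is at most $CN^{q/2}e^{-\sqrt N}e^{-Ns^2}\le Ce^{-Ns^2}$. The remaining values of $s$ are covered by enlarging $C$, because $D_N\le2L\operatorname{diam}Z$. □

Let $X_N(y):=\{z\in Z:\gamma(y-z)\in A_N(z)+\mathcal N_Z(z)\}$. The computation which proved (8) gives
$$\Psi_y(z')+e_N(z')\ge\Psi_y(z)+e_N(z)+\|z'-z\|^2-D_N\qquad(z\in X_N(y),\ z'\in Z).\tag{10}$$
Moreover, if $z\in S_N^w(\theta)$ and $y:=z+\theta/\gamma$, then
$$z\in X_N(y)\quad\text{and}\quad Q(y)-\theta=\gamma(z-\pi(y)).\tag{11}$$
For $a\in Z$ and $\kappa\in(0,1/2]$, put
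$$R_N(a,\kappa):=\sup_{z\in Z}\big(|e_N(z)-e_N(a)|-\kappa^2\|z-a\|^2\big),\qquad\Delta_N(a,\kappa):=\big(D_N+R_N(a,\kappa)\big)^{1/2}.$$

**Proposition 3.4** *For all $y,y'\in\mathbb R^q$ and $z\in X_N(y)$,*
$$\|z-\pi(y)\|\le2\Delta_N(\pi(y'),\kappa)+\kappa\gamma\|y-y'\|.\tag{12}$$
*Moreover, $\operatorname{Prob}\{\Delta_N(a,\kappa)>s\}\le Ce^{-Ns^2/C}$ for all $s>0$, where $C$ depends only on $q$, $L$, $\operatorname{diam}Z$ and $\kappa$.*

*Proof* Let $a:=\pi(y')$ and $\hat z:=\pi(y)$. Adding (8) and (10) gives
$$2\|z-\hat z\|^2\le D_N+e_N(\hat z)-e_N(z)\le D_N+2R_N+3\kappa^2\|\hat z-a\|^2+2\kappa^2\|z-\hat z\|^2.$$
So $\|z-\hat z\|\le2\Delta_N+2\kappa\|\hat z-a\|$, and (12) follows from Proposition 3.1.

If $R_N>s^2$, then for some $i\ge0$ the supremum of $|e_N(z)-e_N(a)|$ over $Z\cap B(a,2^is)$ exceeds $\kappa^24^{i-1}s^2$. By (1), this has probability at most $C\sum_{i\ge0}\exp(-4^iNs^2/C)$. When $Ns^2\ge1$, the sum is at most $Ce^{-Ns^2/C}$. When $Ns^2<1$, the bound is trivial. Proposition 3.3 completes the proof. □

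## 4 Convergence Analysis

### 4.1 Exponential Rate of Convergence

**Theorem 4.1** *Let Assumption 2.3 hold and let $\theta$ be regular. There is a constant $C$ such that, for all $N$ and $s>0$,*
$$\operatorname{Prob}\{\mathbb H(S_N(\theta),S(\theta))>s\}\le Ce^{-Ns^2/C}.$$

*Proof* Enlarge $K$ in (9) so that $\|J_l^{-1}\|\le K$ for all $l$. Choose $s_0>0$ such that
$$\|Q(y)-\theta-J_l(y-y_l)\|\le\|y-y_l\|/(4K)\qquad(y\in B(y_l,s_0),\ l=1,\dots,k).$$
Put $\kappa:=1/(4K\gamma^2)$ and $\Delta:=\max_l\Delta_N(z_l,\kappa)$. We claim that, for $s\le s_0$,
$$\Delta\le s/(4K\gamma)\quad\Longrightarrow\quad\mathbb H(S_N(\theta),S(\theta))\le s.\tag{13}$$
The theorem then follows from Proposition 3.4. Larger values of $s$ are absorbed in $C$, since $Z$ is bounded.

Let $z\in S_N^w(\theta)$ and $y:=z+\theta/\gamma$, and let $y_l$ be nearest to $y$. By (9), (11) and (12),
$$\|y-y_l\|\le K\gamma\|z-\pi(y)\|\le2K\gamma\Delta+\tfrac14\|y-y_l\|.$$
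Hence $\|z-z_l\|=\|y-y_l\|\le s$.

Conversely, fix $l$ and let $B:=B(y_l,s)$. On $B\times Z\times B(0,L)$, consider the correspondence
$$(y,z,g)\mapsto\big\{\Pi_B\big(y-J_l^{-1}(\gamma(y-z)-\theta)\big)\big\}\times\{\Pi_Z(y-g/\gamma)\}\times\partial F_N(z).$$
It has a closed graph and nonempty compact convex values. By Kakutani's theorem it has a fixed point $(y,z,g)$. The last two components give $\gamma(y-z)\in\partial F_N(z)+\mathcal N_Z(z)$, so $z\in X_N(y)$.

The argument of $\Pi_B$ differs from $y_l$ by
$$-J_l^{-1}\big[Q(y)-\theta-J_l(y-y_l)\big]-\gamma J_l^{-1}(\pi(y)-z).$$
By (12), this vector has norm at most $s/4+K\gamma(2\Delta+\kappa\gamma s)\le s$. The projection is therefore inactive, and $\gamma(y-z)=\theta$. Thus $z\in S_N^c(\theta)$ and $\|z-z_l\|=\|y-y_l\|\le s$. This proves (13). □

### 4.2 Asymptotic Normality and Efficiency

Let $\theta$ be regular and $\delta:=N^{-1/2}$. For each $l$, take any measurable selection $g_l(\xi)\in\partial\varphi(z_l,\xi)$, and put
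$$W_{N,l}:=N^{-1}\sum_jg_l(\xi^j)-\mathbb E[g_l(\xi)].$$
Let $T_l$ be the range of $G_l$. A kink at $z_l$ may have positive probability, but the next lemma shows that it is invisible along $T_l$.

**Lemma 4.1**

*(i) For each $h\in T_l$, the directional derivative $\varphi'(z_l,\xi;h)$ equals $g_l(\xi)^Th$ with probability one.*

*(ii) If $\tilde z_N\in Z$ satisfies $\tilde z_N-z_l=O_p(\delta)$ and $d(\tilde z_N-z_l,T_l)=o_p(\delta)$, then*
$$e_N(\tilde z_N)-e_N(z_l)-W_{N,l}^T(\tilde z_N-z_l)=o_p(\delta^2).$$

*Proof* Part (i). Write $h=G_lh'$. Since $F$ is Lipschitz,
$$F(z_l+th)=F(\pi(y_l+th'))+o(t)$$
as $t\to0$ from either side. The function $F\circ\pi$ is differentiable at $y_l$, so $F'(z_l;h)+F'(z_l;-h)=0$. By dominated convergence,
$$\mathbb E[\varphi'(z_l,\xi;h)+\varphi'(z_l,\xi;-h)]=0.$$
With probability one $\varphi(\cdot,\xi)$ is regular at $z_l$, and then $\varphi'(z_l,\xi;\pm h)\ge\pm g_l(\xi)^Th$. Both inequalities must be equalities almost surely.

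Part (ii). Let $Y_N(h):=N[e_N(z_l+\delta h)-e_N(z_l)-\delta W_{N,l}^Th]$. This is $\sqrt N$ times the centered sample mean of
$$\delta^{-1}[\varphi(z_l+\delta h,\xi)-\varphi(z_l,\xi)]-g_l(\xi)^Th,$$
which is $2L$-Lipschitz in $h$. For fixed $h\in T_l$, part (i) and dominated convergence give $\mathbb E[Y_N(h)^2]\to0$.

Fix $r\ge1$ and $\kappa\in(0,1)$. Take a $\kappa$-net of $T_l\cap B(0,r)$ with at most $(3r/\kappa)^q$ points. Every $h\in B(0,r)$ with $d(h,T_l)\le\kappa$ is within $2\kappa$ of a net point. By (1), outside an event of probability at most $C(r/\kappa)^qe^{-1/(C\kappa)}$, the process $Y_N$ differs by at most $\sqrt\kappa$ from its value at that net point, for all such $h$. Let $N\to\infty$, then $\kappa\to0$, then $r\to\infty$. □

Fix $s_1>0$ smaller than half the least distance between distinct points of $S(\theta)$. By Theorem 4.1, with probability tending to one, the sets $S_{N,l}:=S_N(\theta)\cap B(z_l,s_1)$ are nonempty and partition $S_N(\theta)$.

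**Theorem 4.2** *Let Assumption 2.3 hold and let $\theta$ be regular. For every $l$,*
$$\sup_{z\in S_{N,l}}\|z-z_l+V_lW_{N,l}\|=o_p(N^{-1/2}).$$
*Consequently, the sets $\sqrt N(S_{N,l}-z_l)$ shrink to single points. These points are jointly asymptotically normal, with mean zero and covariance blocks $V_l\operatorname{Cov}(g_l,g_{l'})V_{l'}^T$.*

*Proof* We write $z^*,y^*,G,J,T,W$ for the objects with index $l$. Choose $z\in S_{N,l}$ attaining at least half of the supremum, and put $y:=z+\theta/\gamma$. By Theorem 4.1, $y-y^*=z-z^*=O_p(\delta)$. Also $W=O_p(\delta)$.

*Step 1: $d(z-z^*,T)=o_p(\delta)$.* Both $z$ and $\pi(y)$ are within $O_p(\delta)$ of $z^*$. By (10) and the bound on $\Delta_N(z^*,1/2)$,
$$\omega:=\Psi_y(z)-\Psi_y(\pi(y))\le D_N+e_N(\pi(y))-e_N(z)=O_p(\delta^2).$$
Fix $\kappa>0$. Ekeland's principle [26] gives $z'\in Z$ with $\|z'-z\|\le\kappa\delta$ which minimizes $\Psi_y+\frac{\omega}{\kappa\delta}\|\cdot-z'\|$ over $Z$. So there is a vector $\zeta$ with $\|\zeta\|\le\omega/(\kappa\delta)=O_p(\delta)$ and
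$$\zeta\in\partial F(z')+\gamma(z'-y)+\mathcal N_Z(z').$$
By Proposition 3.1, $z'=\pi(y+\zeta/\gamma)$. Differentiability of $\pi$ at $y^*$ gives $d(z'-z^*,T)=o_p(\delta)$. Hence $d(z-z^*,T)\le\kappa\delta+o_p(\delta)$ for every $\kappa>0$.

*Step 2: comparison with a shifted true problem.* Let $\hat z:=\pi(y-W/\gamma)$. Then
$$\hat z-z^*=G(z-z^*-W/\gamma)+o_p(\delta).\tag{14}$$
Thus Lemma 4.1(ii) applies to both $z$ and $\hat z$. The functions $\Psi_{y-W/\gamma}$ and $\Psi_y+W^T(\cdot)$ differ by a constant. Adding (8) for the first of them to (10), we obtain
$$2\|z-\hat z\|^2\le D_N+e_N(\hat z)-e_N(z)-W^T(\hat z-z).$$
By Proposition 3.3 and Lemma 4.1(ii), the right-hand side is $o_p(\delta^2)$.

*Step 3: conclusion.* We may now replace $\hat z$ by $z$ in (14). This gives $J(z-z^*)=-GW+o_p(\delta)$, which is the asserted expansion. The central limit theorem for $(W_{N,1},\dots,W_{N,k})$ gives the rest. □

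To see that the covariance is optimal, we perturb the distribution. For a bounded measurable $u$ with $\mathbb E[u]=0$, let $d\mathbb P_t:=(1+tu)\,d\mathbb P$. Let $S^t(\theta)$ be the stationary set of (4) under $\mathbb P_t$.

**Theorem 4.3** *Let Assumption 2.3 hold and let $\theta$ be regular. For small $t>0$, the set $S^t(\theta)\cap B(z_l,s_1)$ is nonempty, and uniformly over its points $z^t$,*
$$z^t=z_l-tV_l\,\mathbb E[u(\xi)g_l(\xi)]+o(t).$$
*Hence $-V_l(g_l-\mathbb E[g_l])$ is the efficient influence function for $z_l$. Every measurable selection from $S_{N,l}$ is an asymptotically efficient estimator in the sense of Hájek and Le Cam.*

*Proof* In the preceding arguments, replace $F_N$ by $F^t:=\mathbb E_{\mathbb P_t}[\varphi]$ and $A_N$ by $\partial F^t$. Replace $\delta$ by $t$ and $W_{N,l}$ by $t\,\mathbb E[ug_l]$. We check the three facts about the sample which those arguments use.

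First, $d\mathbb P_t/d\mathbb P\le2$ for small $t$. Since $L+4L^2\le\rho$, integrating (6) shows that the defect $D$ is zero. Second, $F^t-F$ is $tL\|u\|_\infty$-Lipschitz, so $\Delta(a,\kappa)=O(t)$ for each $\kappa$. Third, the analogue of $Y_N(h)$ is
$$\mathbb E\big[u(\xi)\big(t^{-1}[\varphi(z_l+th,\xi)-\varphi(z_l,\xi)]-g_l(\xi)^Th\big)\big].$$
It is Lipschitz in $h$ uniformly in $t$, and it tends to zero on $T_l$ by Lemma 4.1(i). So Lemma 4.1(ii) holds in deterministic form.

Now (13) and Steps 1–3 give the expansion. The scores $u$ form a linear space which is dense in the mean-zero part of $L^2(\mathbb P)$. This identifies the efficient influence function. An estimator which is asymptotically linear in that function is efficient [27, Theorems 25.20–25.21 and Lemma 25.23]. By Theorem 4.2, selections from $S_{N,l}$ have this property. □

### 4.3 A Distribution-Free Sample Size

The constant in Theorem 4.1 depends on the problem through (9). Randomizing $\theta$, however slightly, removes this dependence.

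**Theorem 4.4** *Let $\theta$ be independent of the sample, with $\|\theta\|\le M$ and a density bounded by $M$. For every $\beta\in(0,1)$ there is a constant $K$, depending only on $q$, $L$, $\operatorname{diam}Z$, $M$ and $\beta$, with the following property. For every integrand and distribution satisfying Assumption 2.3, and for every $N$,*
$$\operatorname{Prob}\{\mathbb D(S_N(\theta),S(\theta))>K/\sqrt N\}\le\beta.$$

*Proof* All constants below depend only on the listed quantities. The points $y=z+\theta/\gamma$ with $z\in Z$ lie in a fixed cube $Y$ of side $\ell:=\operatorname{diam}Z+M$. Call $\|Q(y)-\theta\|$ the residual of $z$. For $z\in S_N^w(\theta)$, it is at most $\gamma\operatorname{diam}Z$ by (11).

Let $0<s\le\gamma\operatorname{diam}Z$ and $\kappa:=1/(2\gamma^2)$. Take an $s$-net of $Y$ with at most $Cs^{-q}$ points. Suppose that some $z\in S_N^w(\theta)$ has its residual in $(s,2s]$, and let $y'$ be a net point within $s$ of $y$. The Lipschitz continuity of $Q$, together with (11) and (12), gives
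$$\|Q(y')-\theta\|\le Cs\qquad\text{and}\qquad\Delta_N(\pi(y'),\kappa)>s/(4\gamma).$$
For fixed $y'$, the first event depends only on $\theta$ and has probability at most $Cs^q$. The second depends only on the sample and has probability at most $Ce^{-Ns^2/C}$. By independence, the union over the net has probability at most $Ce^{-Ns^2/C}$.

Sum over $s=2^it/\sqrt N$, $i\ge0$. For a sufficiently large constant $t$, all residuals are at most $t/\sqrt N$ with probability at least $1-\beta/2$.

Apply Lemma 8.1 with $s=t/\sqrt N$ and exceptional volume $\beta/(2M)$. Let $K_1$ be the constant it provides, and put $K:=K_1t$. If $K_1s>\ell$, there is nothing to prove. Otherwise $\theta$ avoids the exceptional set with probability at least $1-\beta/2$. On the intersection of the two events, each $z\in S_N^w(\theta)$ satisfies
$$d(z,S(\theta))=d(y,Q^{-1}(\theta))\le K_1s.\qquad\square$$

## 5 CVaR and DC-Approximations

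We call a KKT point *binding* if its multiplier $\lambda$ is positive. Suppressing the arguments of $c$, the binding KKT points $(x,\eta,\lambda)$ of (2) are the solutions of
$$\begin{cases}(v,0)\in(\nabla f(x),\lambda)+\frac\lambda\alpha\mathbb E\big[\partial p(c-\eta)\,(\partial c\times\{-1\})\big]+\mathcal N_{\mathcal X}(x)\times\{0\},\\ \eta+\frac1\alpha\mathbb E[p(c-\eta)]=w.\end{cases}\tag{15}$$
The binding KKT points $(x,\lambda)$ of (3) are the solutions of
$$v\in\nabla f(x)+\lambda\,\mathbb E[\partial\psi(c)\,\partial c]+\mathcal N_{\mathcal X}(x),\qquad\mathbb E[\psi(c)]=\varepsilon\alpha.\tag{16}$$
The sample KKT points are defined by replacing $\mathbb E$ with the sample mean.

Fix $\bar\mu>0$. For the CVaR problem, set
$$z=(x,\tau,\mu):=(x,\lambda\eta/\alpha,\lambda/\alpha),\qquad\varphi:=f(x)+p(\mu c(x,\xi)-\tau),\qquad\theta:=(v,-\alpha,\alpha w),$$
and $Z:=\mathcal X\times[-\bar\mu L-1,\bar\mu L+1]\times[0,\bar\mu]$. For the DC problem, set
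$$z=(x,\mu):=(x,\lambda),\qquad\varphi:=f(x)+\mu\psi(c(x,\xi)),\qquad\theta:=(v,\varepsilon\alpha),$$
and $Z:=\mathcal X\times[0,\bar\mu]$.

**Proposition 5.1** *Let Assumption 2.1 hold, together with Assumption 2.2 in the DC case. Then $\varphi$ satisfies Assumption 2.3 with a constant depending only on $L$, $\bar\mu$ and $\varepsilon$. In the region $0<\mu<\bar\mu$, the true KKT points correspond exactly to $S(\theta)$. In the same region, the sample KKT points correspond to a set between $S_N^c(\theta)$ and $S_N^w(\theta)$.*

*Proof* Let $u$ be $L$-Lipschitz. The function $(\mu'-\mu)(u(x')-u(x))$ of $(x',\mu')$ has strict derivative zero at $(x,\mu)$. Hence the subdifferential of the product $\mu u(x)$ is $\mu\partial u(x)\times\{u(x)\}$. Suppose that $0\le\mu\le\bar\mu$ and $u(x')\ge u(x)+g^T(x'-x)-L\|x'-x\|^2$. Then
$$\mu'u(x')\ge\mu u(x)+\mu g^T(x'-x)+u(x)(\mu'-\mu)-(\bar\mu+1)L\,\|(x'-x,\mu'-\mu)\|^2.$$
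An inequality of type (5) also passes from a function to its positive part. Indeed, the chain rule is exact for regular functions, and for $\sigma\in\partial p(t)$ we have $p(t)=\sigma t$ and $p(t')\ge\sigma t'$.

In the CVaR case, these facts give Assumption 2.3 with $b\equiv1$. The elements of $\partial\varphi$ are
$$(\nabla f,0,0)+\sigma(\mu g,-1,c),\qquad\sigma\in\partial p(\mu c-\tau),\quad g\in\partial c.$$
At the endpoints of the range of $\tau$ we have $\sigma\equiv0$ or $\sigma\equiv1$, and stationarity fails because $0<\alpha<1$. For $0<\mu<\bar\mu$, stationarity therefore reads
$$v\in\nabla f+\mu\mathbb E[\sigma g]+\mathcal N_{\mathcal X},\qquad\mathbb E[\sigma]=\alpha,\qquad\mathbb E[\sigma c]=\alpha w.$$
Since $p(c-\eta)=\sigma(c-\eta)$, this is (15). Conversely, (15) forces $|\eta|\le L$, so that $z\in Z$. The same reasoning applies to the sample mean.

In the DC case, take $b:=|c(x,\xi)|/L$. Within distance $b$ of $x$, the function $\psi\circ c$ coincides with $p(c+\varepsilon)$ or with the constant $\varepsilon$. This gives (5), and the probability bound on $b$ follows from Assumption 2.2. The chain rule gives $\partial(\psi\circ c)\subset\partial\psi(c)\partial c$, with equality when $c\ne0$. For each fixed $x$, we have $c\neq0$ with probability one. The assertions follow. □

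**Theorem 5.1** *Let Assumption 2.1 hold, together with Assumption 2.2 in the DC case. The following statements hold for almost every $(v,\alpha,w)$ in (2), and for almost every $(v,\alpha)$ in (3).*

*Let $\Lambda>0$ be any number which is not a multiplier of the true problem; this excludes at most countably many values. Let $\mathcal K$ and $\mathcal K_N$ be the sets of true and sample KKT points with $0<\lambda\le\Lambda$.*

*(i) The set $\mathcal K$ is finite. There is $C$ such that, for all $N$ and $s\in(0,1]$,*
$$\operatorname{Prob}\{\mathbb H(\mathcal K_N,\mathcal K)>s\}\le Ce^{-Ns^2/C}.$$

*(ii) For each $\chi^*\in\mathcal K$ there is a bounded mean-zero function $\iota(\xi)$ such that, uniformly over $\chi_N\in\mathcal K_N$ in a fixed neighborhood of $\chi^*$,*
$$\sqrt N(\chi_N-\chi^*)=N^{-1/2}\sum_{j=1}^N\iota(\xi^j)+o_p(1).$$
*The function $\iota$ is the efficient influence function for $\chi^*$.*

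*(iii) With probability at least $1-Ce^{-N/C}$, the true and sample KKT points with $\lambda=0$ have the same $x$-components.*

*Proof* The map from the parameter to $\theta$ is a diffeomorphism onto an open set. By Proposition 3.2, for almost every parameter, $\theta$ is regular for every integer $\bar\mu\ge1$. In particular, there are at most countably many true multipliers.

Let $\mathcal X_0(v)$ be the set of stationary points of $f(x)-v^Tx$ on $\mathcal X$. By Proposition 3.2 applied to $\varphi=f$, it is finite for almost every $v$. Define
$$H(x):=\mathrm{CVaR}_{1-\alpha}(c(x,\xi))-w\qquad\text{or}\qquad H(x):=\mathbb E[\psi(c(x,\xi))]-\varepsilon\alpha,$$
respectively, and let $H_N$ be the sample version. The parameters for which $H$ vanishes somewhere on $\mathcal X_0(v)$ form a relatively closed set. When $\mathcal X_0(v)$ is finite, only finitely many $w$ for each $\alpha$ (respectively, finitely many $\alpha$) belong to this set. By Fubini's theorem the set is null, and we discard it.

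By (1) and Hoeffding's inequality, $\sup_{\mathcal X}|H_N-H|>t$ has probability at most $Ce^{-Nt^2/C}$. In the CVaR case, this is applied to $p(c-\eta)$ with $|\eta|\le L$. So, outside an event of probability $Ce^{-N/C}$, the function $H_N$ is nonzero and has the sign of $H$ on a fixed neighborhood of $\mathcal X_0(v)$. This proves (iii). Every binding sample KKT point satisfies $H_N(x)=0$, so outside that event its $x$-component avoids this neighborhood.

Choose an integer $\bar\mu>\Lambda/\alpha$. The points of $S(\theta)$ with $\mu=0$ have their $x$-components in $\mathcal X_0(v)$, and we have just shown that $\mathcal K_N$ stays away from them. No point of $S(\theta)$ corresponds to $\lambda=\Lambda$. Near each of the remaining points, the change of variables is a diffeomorphism. Parts (i) and (ii) now follow from Proposition 5.1 and Theorems 4.1–4.3. □

By (i), a sample of size $N\ge Cs^{-2}\ln(C/\beta)$ gives accuracy $s$ with confidence $1-\beta$. The estimate sketched in [1, Sect. 4.2] assumes metric regularity and contains a further term of order $s^{-2}\ln(1/s)$.

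**Theorem 5.2** *Let the parameter be drawn, independently of the sample, from a bounded density with compact support on which $0<\alpha<1$. Let $\Lambda>1$ and $\beta\in(0,1)$. There is a constant $K$, depending only on this density and on $n$, $L$, $\operatorname{diam}\mathcal X$, $\varepsilon$, $\Lambda$ and $\beta$, with the following property.*

*Take any $f$, $c$ and $\mathbb P$ satisfying Assumption 2.1, together with Assumption 2.2 in the DC case. If $s\in(0,1]$ and $N\ge K/s^2$, then with probability at least $1-\beta$, every sample KKT point with $1/\Lambda\le\lambda\le\Lambda$ lies within $s$ of a true KKT point.*

*Proof* Let $\alpha_0$ be the least value of $\alpha$ on the support, and take $\bar\mu:=\Lambda/\alpha_0+1$. The vector $\theta$ is bounded and has a bounded density, so Theorem 4.4 applies. The sample KKT points in question satisfy $1/\Lambda\le\mu\le\bar\mu-1$. A point of $S(\theta)$ within $1/(2\Lambda)$ of one of them has $0<\mu<\bar\mu$, and is therefore a true KKT point. The inverse change of variables is Lipschitz on $Z\cap\{\mu\ge1/(2\Lambda)\}$, which completes the proof. □

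## 6 Examples

The first example shows that Theorem 4.2 does not reduce to the known limit theorems by a genericity argument.

**Example 6.1** Write $z=(a,t)\in[-3,3]^2$ and $\varphi:=|a-t^2-\xi_1|+(t-\xi_2)^2$. Let $\xi_1$ have the Cantor distribution on $[0,1]$, and let $\xi_2=\pm1$ with equal probabilities. Denote the quantile function of $\xi_1$ by $r$. For almost every $\theta$ with $|\theta_1|<1/2$ and $|\theta_2|<1$, the interior stationary point is
$$t^*=\frac{\theta_2}{2(1-\theta_1)},\qquad a^*=r\Big(\frac{1+\theta_1}2\Big)+(t^*)^2.$$
Since $r'=0$ almost everywhere, $F$ is not twice differentiable at this point for almost every such $\theta$. As $F$ is continuously differentiable, it has no active manifold there either.

Nevertheless, Theorem 4.2 applies. With $\nu:=(2t^*,1)^T$, differentiating the solution gives $V=\nu\nu^T/(2(1-\theta_1))$. The limit law is normal with covariance $\nu\nu^T/(1-\theta_1)^2$.

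The second example shows that a null set of parameters has to be excluded.

**Example 6.2** Let $\varphi:=z^{2k}/(2k)-\xi z$ on $[-1,1]$, with $k\ge2$ and $\xi=\pm1$ equally likely. At $\theta=0$, the sample stationary point is the $(2k-1)$th root of the sample mean. It converges at the rate $N^{-1/(4k-2)}$, and its limit law is not normal.

## 7 Concluding Remarks

For weakly convex data and almost every parameter, the sample KKT points of the CVaR approximation behave to first order as they would in a smooth nondegenerate problem. This holds for continuous, discrete and singular distributions alike. Under the small-ball bound, the same is true of the DC-approximation, whose concave kinks can only create clusters of KKT points of diameter $o_p(N^{-1/2})$.

The results have limits. The conclusions of Sects. 4.1 and 4.2 are guaranteed at a prescribed parameter only if it is regular. The constant in Theorem 4.4 is very large, and we have not tried to optimize it. The DC parameter $\varepsilon$ is fixed, so the limits are KKT points of (3) and not of the chance constrained problem itself. We do not know whether Assumption 2.2 can be removed.

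## Appendix

We use the following form of quantitative differentiation [21, 22]. Let $Q:\mathbb R^q\to\mathbb R^q$ be $L_0$-Lipschitz, let $Y$ be a cube, and let $\sigma>0$. Call a dyadic subcube $I$ of $Y$, of side $r$, *flat* if some affine map is within $\sigma r$ of $Q$ on the concentric cube $3I$. Then the volumes of the nonflat dyadic subcubes, of all generations, add up to at most $M_0\operatorname{vol}(Y)$. Here $M_0$ depends only on $q$, $L_0$ and $\sigma$.

**Lemma 8.1** *Given $q$, $L_0$, $\ell$ and $\beta>0$, there is $K_1$ with the following property. For every $L_0$-Lipschitz map $Q:\mathbb R^q\to\mathbb R^q$, every cube $Y$ of side $\ell$ and every $s\in(0,\ell/K_1]$, there is a Borel set $E$ of volume at most $\beta$ such that*
$$\theta\notin E,\quad y\in Y,\quad\|Q(y)-\theta\|\le s\quad\Longrightarrow\quad d(y,Q^{-1}(\theta))\le K_1s.$$

*Proof* Let $\sigma\in(0,1)$, let $m$ be a positive integer, and put $K_1:=2^m/\sigma$. The interval $[s/\sigma,K_1s]$ contains at least $m$ dyadic side lengths. For one of them, say $r$, the nonflat cubes have total volume at most $M_0\ell^q/m$.

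Call a cube of side $r$ *good* if it is flat and the linear part $J$ of its affine approximation has least singular value at least $3\sigma$. Let $E$ be the union of the closed $s$-neighborhoods of $Q(I)$ over the cubes $I$ of side $r$ which are not good.

Since $s\le\sigma r$, each of these neighborhoods lies in a ball of radius $(L_0\sqrt q+1)r$. If $I$ is flat but not good, the neighborhood also lies in a slab of width $(3\sqrt q+4)\sigma r$. Therefore
$$\operatorname{vol}(E)\le C(\sigma+M_0/m)\,\ell^q,$$
where $C$ depends only on $q$ and $L_0$. Choose first $\sigma$ and then $m$ to make this at most $\beta$.

Suppose that $\theta\notin E$, $y\in Y$ and $\|Q(y)-\theta\|\le s$. Then $y$ lies in a good cube $I$, and $B(y,r)\subset3I$. For $y'\in B(y,r)$,
$$\|y'-J^{-1}(Q(y')-\theta)-y\|\le\frac{2\sigma r+s}{3\sigma}\le r.$$
By Brouwer's theorem, the map $y'\mapsto y'-J^{-1}(Q(y')-\theta)$ has a fixed point in $B(y,r)$. This point belongs to $Q^{-1}(\theta)$, and $r\le K_1s$. □
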